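\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{{\mathcal F}}
\def\FS{{\mathsf{FS}}}
\def\Comp{{\mathsf{C}}}
\def\Poly{{\mathsf{P}}}
\def\NP{{\mathsf{NP}}}
\def\zero{{\mathbf 0}}
\def\done{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Classification of the Universal Relationships\\ in Measures of Unpredictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Macleod, Pokrovskii and Rachinskii found a relationship between the unpredictability of a binary sequence and that of five of its transforms which holds for every suitably closed class of predictors. We determine all such relationships, for any finite family of sliding block operations and any losses. They are the laws of random words watched by observers with side information. For block operations and piecewise linear losses they are generated by finitely many linear inequalities, which can be computed. Finite automata and Turing machines obey one and the same larger set of relationships, that of probability theory. Polynomial time predictors obey this larger set if $\Poly=\NP$, and only the universal relationships if one-way functions exist.
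\end{abstract}

{\bf Mathematical Subject Classification:} 68Q30, 94A17, 62M20, 68Q45.

\section{Introduction}

Suppose that the digits of a sequence
$$
a=a_0a_1a_2a_3\ldots
$$
can be guessed, one after another, with almost no mistakes. Must the same be true of
$$
a_0a_3a_6a_9\ldots\ ?
$$
In the other direction, if this subsequence and its two translates are easy to guess, must $a$ be easy to guess? For a random source both answers are yes. Yet the two statements are of different kinds. The second is proved by letting three guessers take turns. The first asks us to imitate a guesser without seeing two thirds of its input. We shall see that this distinction decides which laws of probability survive for individual sequences and restricted guessers.

\begin{definition}
A predictor is a map $f:\{0,1\}^*\to\{0,1\}$. Its guess for $a_t$ is $f(a_{<t})$, where $a_{<t}=a_0\ldots a_{t-1}$. A statistic of a class $\F$ of predictors is a map $\phi$ from $\{0,1\}^*$ to a finite set, such that the indicator of each level set of $\phi$ belongs to $\F$.
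\end{definition}

A \emph{loss} is a continuous concave function $\ell:[0,1]\to[0,1]$ with $\ell(0)=\ell(1)=0$. One should think of $\ell(p)$ as the least expected cost of facing a digit which equals 1 with probability $p$. For a random digit $Y$ and a random variable $V$ we put $\ell(Y\mid V)=\E\,\ell(\P[Y=1\mid V])$.

\begin{definition}
Let $I_\ell(a;\phi,N)=\ell(a_t\mid\phi(a_{<t}))$, where $t$ is uniform on $\{0,\ldots,N-1\}$. The unpredictability of $a$ is
\begin{equation}\label{e:I}
I_\ell(a;\F)=\inf_\phi\ \limsup_{N\to\infty}I_\ell(a;\phi,N),
\end{equation}
where $\phi$ ranges over the statistics of $\F$.
\end{definition}

Our classes are closed under Boolean operations. Three losses are of particular interest.
\begin{enumerate}
\item For $e(p)=\min\{p,1-p\}$, the number $I_e(a;\phi,N)$ is the least frequency of mistakes among the finitely many predictors which depend only on $\phi$. Hence $I=I_e$ is the unpredictability of \cite{P89,FMG,MPR}.
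\item The loss $e_\delta(p)=\min\{p,1-p,\delta\}$ describes a predictor which may decline to guess, at the price $\delta$.
\item The binary entropy $h$ gives the compressibility of \cite{ZL} for finite automata, and the strong dimension of \cite{AHLM} for polynomial time.
\end{enumerate}

The value \eqref{e:I} depends on $\F$. Macleod, Pokrovskii and Rachinskii \cite{MPR} proposed to look for relationships between the values on different transforms of $a$ which do not depend on $\F$, and they proved one. Here we find all of them, for any finite family of sliding block operations. In outline:
\begin{enumerate}
\item Take a linear inequality of probability theory which bounds the unpredictability of one transform by the unpredictabilities of other transforms \emph{that can be read off from it}. Every such inequality is universal, and together with nonnegativity they imply every universal relationship. When the upper limits in \eqref{e:I} may be replaced by lower limits there are further universal relationships, which we also determine.
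\item Finite automata and Turing machines, the two examples in \cite{MPR}, have exactly the same relationships. They are obtained by dropping the words in italics.
\item Polynomial time has the relationships in item 2 if $\Poly=\NP$, and just those in item 1 if one-way functions exist.
\end{enumerate}
For block operations the universal relationships can be found by linear programming. We also recover the theorem of \cite{MPR}, up to constants, and settle for sliding block operations the question which motivates that paper: no such operation increases unpredictability for some sequences without decreasing it for others.

Two limits of the classification should be stated. Our axioms are stronger than those of \cite{MPR}, which are tailored to five operations. Also, our operations have a fixed output rate; selection of digits by a predictor is covered only through the loss $e_\delta$.

The nearest precedent for item 2 is the theorem of Hammer, Romashchenko, Shen and Vereshchagin \cite{HRSV} that entropy and Kolmogorov complexity satisfy the same linear inequalities, with its space bounded version \cite{BGRS}. We borrow from these papers the use of uniform distributions on sets of similar words, and from \cite{ZL,FMG} the block argument for automata. Individual laws of information are known to be fragile under time bounds \cite{LW,BSW}. In particular, Nandakumar, Pulari, S and Sarma \cite{NPSS} used one-way functions to separate polynomial time dimension from description length. Item 3 says exactly which relationships remain.

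\section{Operations and random models}

We read a sequence as $a=x_0x_1x_2\ldots$, with \emph{letters} $x_t$ in $A=\{0,1\}^L$.

\begin{definition}
A local operation is a map
$$
Ta=\tau(x_0,x_1)\,\tau(x_1,x_2)\,\tau(x_2,x_3)\ldots,
$$
where $\tau:A\times A\to\{0,1\}^r$ is not constant. It is a block operation if $\tau$ depends only on its first argument.
\end{definition}

Since $L$ may be replaced by any multiple, this covers windows of any width, and finitely many operations can be given a common $L$. The operations $P^0,P^1,P^2,S^1,S^2$ of \cite{MPR} are block operations. They send a letter $(x,y,z)$ to $x$, $z$, $y$, $x\oplus z$, $y\oplus z$, respectively.

From now on we fix $k$ \emph{observers}. Observer $j$ has a local operation $T_j$, with data $\tau_j,r_j$, and a loss $\ell_j$.

An operation acts on a finite word $x_0\ldots x_n$ by the same formula, giving $nr$ digits. We call this a word of length $n$, and say that it is \emph{closed} if $x_0=x_n=\zero$, the zero letter. Closed words can be \emph{glued} by identifying the last letter of one with the first letter of the next. The image of the result is the concatenation of the images.

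\begin{definition}
We write $i\preceq j$ if $T_jx=T_jy$ implies $T_ix=T_iy$ for all closed words $x,y$.
\end{definition}

This relation is reflexive and transitive, and can be decided by a search in a finite graph of pairs of letters. For block operations it says that $\tau_i$ is a function of $\tau_j$.

For a random word $Y$ of $m$ digits, put
$$
\bar\ell(Y\mid Z)=\frac1m\sum_{t=0}^{m-1}\ell(Y_t\mid Y_{<t},Z).
$$

\begin{definition}
A model of length $n$ consists of a random closed word $X$ of length $n$ and finite valued random variables $Z_1,\ldots,Z_k$, such that $Z_i$ is a function of $Z_j$ whenever $i\preceq j$. Its risk vector $w$ has coordinates
$$
w_j=\bar\ell_j(T_jX\mid Z_j).
$$
The model is plain if all $Z_j$ are constant. It is simple if $X$ is a function of independent uniform binary strings $U_1,\ldots,U_m$ and $Z_j=(U_q)_{q\in E_j}$, where $E_i\subset E_j$ whenever $i\preceq j$.
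\end{definition}

Let $Q_n$ be the set of risk vectors of models of length $n$, and let $Q$ be the closure of $\bigcup_nQ_n$. Let $R$ be the closure of the set of risk vectors of plain models. Gluing independent models averages their risk vectors in proportion to their lengths. Hence $R\subset Q$ are compact convex sets, and they contain $0$. The set $R$ expresses ordinary probability theory, in which each observer knows the source and nothing else.

Fix a concave nondecreasing modulus of continuity $\omega$ for all the $\ell_j$, with $\omega(\eta)\ge\eta$. The following standard estimates are proved in Appendix 1.

\begin{lemma}\label{l:risk}
Let $\ell$ be one of the $\ell_j$.
\begin{itemize}
\item[(i)] If $V'$ is a function of $V$, then $\ell(Y\mid V)\le\ell(Y\mid V')$. The difference is at most $2\omega(\eta)$ if some function $p$ of $V'$ satisfies $\E|\P[Y=1\mid V]-p|\le\eta$.
\item[(ii)] A change of $\eta$ in the law of $(Y,V)$, in total variation, changes $\ell(Y\mid V)$ by at most $3\omega(\eta)$.
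\item[(iii)] If $Y$ has $m$ digits and $B$ takes at most $2^b$ values, then
$\bar\ell(Y\mid Z)\le\bar\ell(Y\mid Z,B)+\omega(\sqrt{b/m})$.
\item[(iv)] Closing a random word $X$ of length $n\ge3$, by replacing its end letters with $\zero$, changes $\bar\ell(T_jX\mid Z)$ by at most $2\omega(\sqrt{L/n})$.
\end{itemize}
\end{lemma}

\section{Axioms of predictor classes}

A map of binary words is \emph{rational} if it is computed by a finite transducer, possibly nondeterministic, whose accepting runs on any one input all give the same output. The accepted inputs form a regular language, so we may make the map total by sending the other inputs to the empty word. As in \cite{MPR}, $f_*a$ denotes the subsequence of those $a_t$ for which $f(a_{<t})=1$. The same notation applies to finite words.

A countable class $\F$ of predictors is \emph{admissible} if it satisfies the following.

\begin{description}
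\item[Axiom 1 (Automata).] Every finite state predictor belongs to $\F$.
\item[Axiom 2 (Combination).] $\F$ is closed under pointwise Boolean operations.
\item[Axiom 3 (Transduction).] If $f\in\F$ and $\rho$ is rational, then $f\circ\rho\in\F$.
\item[Axiom 4 (Switching).] If $f^0,f^1,f^2\in\F$, then $\F$ contains the predictor whose value at $u$ is $f^1(u)$ if $f^0(u)=0$, and $f^2(f^0_*u)$ otherwise.
\end{description}

Axiom 4 is taken from \cite{MPR}, and Axioms 1--3 imply the other assumptions made there. Thus our counterexamples apply to the axioms of that paper too. Axiom 4 is used only in Section \ref{s:selection}.

\section{Examples of predictor classes}

We consider the following classes.
\begin{enumerate}
\item The class $\FS$ of finite state predictors.
\item The class $\Comp$ of total computable predictors.
\item The class $\Poly$ of predictors computable in time polynomial in the length of the word read, and its version $\Poly^O$ with an oracle $O$.
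\end{enumerate}
All are admissible. For $\FS$, Axiom 3 says that rational preimages of regular languages are regular, and Axiom 4 follows by a product construction. For the other classes it suffices to note that rational maps are computable in polynomial time.

The statements about $\Poly$ use three standard notions and results. Security always means security against circuits of polynomial size.
\begin{itemize}
\item If $\Poly=\NP$, the number of witnesses for a polynomial time relation can be approximated in polynomial time within any fixed factor greater than 1 \cite{St}.
\item If one-way functions exist, there are \emph{puncturable pseudorandom functions} \cite{HILL,GGM,SW}. Such a function $F_\kappa$, with a random key $\kappa$, is indistinguishable from a random function by queries. Moreover, for each point $t$ one can derive from $\kappa$ a punctured key, which evaluates $F_\kappa$ off $t$, and given which $F_\kappa(t)$ is indistinguishable from a uniform string.
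\item An \emph{indistinguishability obfuscator} is a randomised polynomial time map which replaces a circuit by an equivalent one, so that the outputs on any two equivalent circuits of equal size are indistinguishable. See \cite{JLS} for a construction from standard assumptions.
\end{itemize}

\section{The relationships between sequences}

\begin{definition}
The profile of $a$ is the vector $\bigl(I_{\ell_j}(T_ja;\F)\bigr)_{j=1}^k$. The sequence $a$ is steady if its profile is unchanged when $\limsup$ is replaced by $\liminf$ in \eqref{e:I}. We write $\Sigma(\F)$ for the closure of the set of all profiles, and $\Sigma^s(\F)$ for the closure of the set of profiles of steady sequences. The closures of their unions over all admissible classes are $\Sigma_u$ and $\Sigma^s_u$.
\end{definition}

By a \emph{relationship} we mean any closed condition on the profile, linear or not. It holds for $\F$ if it holds on $\Sigma(\F)$, and it is \emph{universal} if it holds on $\Sigma_u$. A \emph{bound} is a relationship of the form
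\begin{equation}\label{e:bound}
v_j\le C+\sum_{i\ne j}c_iv_i,\qquad c_i\ge0.
\end{equation}
It is \emph{valid} if it holds on $R$. It is \emph{internal} if $c_i=0$ unless $i\preceq j$.

\begin{theorem}\label{t:main}
For every finite family of observers the following hold.
\begin{enumerate}
\item $\Sigma^s_u=Q$, and $\Sigma_u$ consists of the vectors $v\ge0$ which satisfy all valid internal bounds.
\item For $\F=\FS$ and for $\F=\Comp$, we have $\Sigma^s(\F)=R$, and $\Sigma(\F)$ consists of the vectors $v\ge0$ which satisfy all valid bounds. For any other admissible class the two sets contain these.
\item If $\Poly=\NP$, the description in part 2 holds for $\Poly$. If one-way functions exist, then $\Sigma(\Poly)=\Sigma_u$. If indistinguishability obfuscators exist as well, then also $\Sigma^s(\Poly)=\Sigma^s_u$.
\end{enumerate}
\end{theorem}

For example, let the observers be the identity and $P^0$, both with the loss $e$. We have $2e\le h$ and $h=h\circ e$. So in a plain model the Shannon entropies satisfy $2w_2\le H(P^0X)/n\le H(X)/n\le3h(w_1)$. The tangents to the increasing concave function $h$ on $(0,1/2]$ give valid bounds, and so
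$$
I(P^0a)\le\tfrac32\,h(I(a))
$$
for automata and for Turing machines. On the other hand, a uniform $X$ with $Z_1=X$ and $Z_2$ constant shows that $(0,1/2)\in Q$. The answer to our opening question therefore depends on the class.

The proof passes from sequences to models and back. For a given $a$, abbreviate $I_j(\phi,N)=I_{\ell_j}(T_ja;\phi,Nr_j)$. Say that a set $K$ \emph{approximates} $\F$ if, for every $a$, every statistic $\phi$ and every $\epsilon>0$, there is a statistic $\psi$ with the following property. For each large $N$ some $w\in K$ satisfies
\begin{equation}\label{e:sandwich}
I_j(\psi,N)-\epsilon\le w_j\le I_j(\phi,N)+\epsilon,\qquad j=1,\ldots,k.
\end{equation}
A tuple of statistics is a statistic. By Lemma \ref{l:risk}(i) we may therefore use a different $\psi$ for each $j$. By Lemma \ref{l:risk}(ii), bounded changes of $N$ are immaterial.

\begin{lemma}\label{l:Q}
The set $Q$ approximates every admissible class. One can take $w\in Q_n$ whenever $n\ge3$ and $\epsilon>3\omega(\sqrt{L/n})$.
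\end{lemma}

Proof: Let $a=x_0x_1\ldots$. For $i\preceq j$ and a letter $\alpha$, consider all pairs $(T_jy,T_iy)$, where the word $y$ begins with $x_0$ and ends with $\alpha$. A transducer with state set $A$ produces these pairs by guessing $y$. Suppose that two such words have $T_jy=T_jy'$. Then the closed words $\zero y\zero$ and $\zero y'\zero$ have the same image under $T_j$, hence under $T_i$, and so $T_iy=T_iy'$. The pairs thus define a rational map $\rho_{ij}^\alpha$.

Define the \emph{plan} of $\phi$ at a binary word $u$ to be the list
\begin{equation}\label{e:plan}
\hat\phi(u)=\bigl(\phi(uu'):\ |u'|<n\max_jr_j\bigr).
\end{equation}
It is a statistic by Axioms 2 and 3. Let $n$ divide $N$, choose $s$ uniformly from $\{0,\ldots,N/n-1\}$, and put
$$
X=x_{sn}\ldots x_{(s+1)n},\qquad u_i=T_i(x_0\ldots x_{sn}),\qquad Z_j=\bigl(\hat\phi(u_i)\bigr)_{i\preceq j}.
$$
By transitivity, $Z_i$ is a function of $Z_j$ when $i\preceq j$. Let $w'_j=\bar\ell_j(T_jX\mid Z_j)$. A uniform position in $T_jX$ is a uniform position among the first $Nr_j$ of $T_ja$. The value of $\phi$ there is determined by $Z_j$ and the preceding digits of $T_jX$. Hence
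$$
w'_j\le I_j(\phi,N).
$$

Now define $\psi_j$ as follows. It splits its input as $uu'$, where $nr_j$ divides $|u|$ and $|u'|<nr_j$. It returns $u'$ and the list
$$
\Lambda(u)=\bigl(\hat\phi(\rho^\alpha_{ij}(u)):\ i\preceq j,\ \alpha\in A\bigr).
$$
This is a statistic by Axioms 1--3. The variable $Z_j$ is determined by $\Lambda(u_j)$ and the single letter $x_{sn}$. Lemma \ref{l:risk}(i) and (iii) give
$$
I_j(\psi_j,N)=\bar\ell_j\bigl(T_jX\mid\Lambda(u_j)\bigr)\le w'_j+\omega(\sqrt{L/n}).
$$
Closing $X$ produces a model, and Lemma \ref{l:risk}(iv) gives \eqref{e:sandwich}. \done

The next two lemmas are proved in Appendices 2 and 3.

\begin{lemma}\label{l:R}
The set $R$ approximates $\FS$ and $\Comp$. If $\Poly=\NP$, it approximates $\Poly$.
\end{lemma}

\begin{lemma}\label{l:exist}
Let $v$ be the coordinatewise maximum of the risk vectors of $k$ models whose probabilities are dyadic rationals. Then $v\in\Sigma(\F)$, and $v\in\Sigma^s(\F)$ if the models coincide, in each of these cases:
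\begin{itemize}
\item[(a)] the models are plain, and $\F$ is any admissible class;
\item[(b)] $\F=\Poly^O$ for a suitable oracle $O$;
\item[(c)] the models are simple, $\F=\Poly$, and one-way functions exist;
\item[(d)] $\F=\Poly$, and one-way functions and indistinguishability obfuscators exist.
\end{itemize}
\end{lemma}

Proof of Theorem \ref{t:main}: Let $K$ be $Q$ or $R$, and let $K^\vee$ be the compact set of coordinatewise maxima of $k$ points of $K$. Thus $v\in K^\vee$ if and only if, for each $j$, some $w\in K$ has $w\le v$ and $w_j=v_j$.

Suppose that $K$ approximates $\F$, and let $v$ be the profile of $a$. Choose $\phi$ so that $I_j(\phi,N)\le v_j+\epsilon$ for all $j$ and all large $N$. Then the vectors in \eqref{e:sandwich} have $w_j\le v_j+2\epsilon$ for all $j$. For any one $j$, we have $I_j(\psi,N)\ge v_j-\epsilon$ for infinitely many $N$, and for these $w_j\ge v_j-2\epsilon$. If $a$ is steady this holds for all large $N$, and hence for all $j$ at once. Letting $\epsilon\to0$, we obtain
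$$
\Sigma(\F)\subset K^\vee,\qquad\Sigma^s(\F)\subset K.
$$

By Lemma \ref{l:risk}(ii), every model can be approximated by dyadic ones with the same support. Lemmas \ref{l:Q} and \ref{l:exist}(b) therefore give $\Sigma^s_u=Q$ and $\Sigma_u=Q^\vee$. Lemma \ref{l:exist}(a) gives $R\subset\Sigma^s(\F)$ and $R^\vee\subset\Sigma(\F)$ for every admissible class, with equality for the classes of Lemma \ref{l:R}. Lemma \ref{l:exist}(d) gives the last statement of part 3.

We next claim that $v\ge0$ lies in $Q^\vee$ if and only if, for each $j$,
\begin{equation}\label{e:internal}
\text{some $w\in R$ has $w_j=v_j$ and $w_i\le v_i$ for all $i\preceq j$.}
\end{equation}
Given a model, hand $Z_j$ to every observer in place of its own information. The new risk vector is an average of plain ones, so it lies in $R$. Its coordinate $j$ is unchanged, and its coordinates $i\preceq j$ have not increased. By compactness, \eqref{e:internal} is necessary. Conversely, take a dyadic plain model, and write $X$ as a function of a uniform string $U$. Hand $U$ to every observer $i\not\preceq j$, and nothing to the others. By transitivity this is a simple model. Its coordinates $i\preceq j$ are unchanged and the others are zero. Hence \eqref{e:internal} is sufficient. We have also shown that simple models suffice to approximate every point of $Q^\vee$. So Lemma \ref{l:exist}(c) gives $\Sigma(\Poly)=\Sigma_u$ if one-way functions exist.

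It remains to express $R^\vee$ and $Q^\vee$ by bounds. Fix $v\ge0$, an index $j$ and a set $J$ of other indices. We claim that the following are equivalent: some $w\in R$ has $w_j=v_j$ and $w_i\le v_i$ on $J$; and $v$ satisfies every valid bound \eqref{e:bound} whose coefficients vanish off $J$. The first clearly implies the second. If $R$ meets
$$
D=\{w:\ w_j\ge v_j,\ w_i\le v_i\text{ for }i\in J\},
$$
then shrinking a common point towards $0$ gives the first. Otherwise a linear form $\lambda$ satisfies $\max_R\lambda<\inf_D\lambda$. Being bounded below on $D$, it has the form $\lambda(w)=c_jw_j-\sum_{i\in J}c_iw_i$ with all $c_i,c_j\ge0$. Since $\lambda(v)>\lambda(0)=0$, we have $c_j>0$. Dividing by $c_j$ gives a valid bound which $v$ violates. This proves the claim. Taking $J=\{i\ne j\}$ describes $R^\vee$, and taking $J=\{i\ne j:i\preceq j\}$ describes $Q^\vee$. \done

\subsection{Computing the universal relationships}

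For block operations define a \emph{one letter model} as before, but with a single random letter $X\in A$ and with $\tau_j(X)$ in place of $T_jX$. Let $Q^\circ$ be the closure of the set of their risk vectors.

\begin{theorem}\label{t:LP}
\begin{enumerate}
\item For block operations $Q=Q^\circ$. An internal bound is universal if and only if it holds for all plain one letter models, that is, for sources of independent, identically distributed letters.
\item Suppose the losses are piecewise linear with rational vertices. For block operations, $\Sigma^s_u$ and $\Sigma_u$ are rational polytopes which can be computed from the list of observers. For general local operations and $n\ge3$, they are within $3\omega(\sqrt{L/n})$, in the maximum norm, of computable rational polytopes $Q_n$ and $Q_n^\vee$.
\end{enumerate}
\end{theorem}

Proof: Given a model of length $n$, choose $t$ uniformly from $\{0,\ldots,n-1\}$. Take the letter $X_t$, and give observer $j$ the information $(t,Z_j,\tau_j(X_0),\ldots,\tau_j(X_{t-1}))$. This is a one letter model with the same risk vector. Conversely, $n-1$ independent copies of a one letter model, placed between two zero letters, multiply its risk vector by $1-1/n$. Thus $Q=Q^\circ$. A bound holds on $Q^\vee$ exactly when it holds on $Q$. If an internal bound holds for plain one letter models, conditioning on $Z_j$ shows that it holds on $Q^\circ$.

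For part 2, write $\ell_j(p)=\min\{(1-p)b_0+pb_1\}$ over a finite set of rational pairs $(b_0,b_1)$. A \emph{strategy} $g$ of observer $j$ assigns such a pair to each possible proper prefix of $T_jx$, and pays $b_0$ or $b_1$ according to the next digit. Let $C_j(g,x)$ be its average payment on $T_jx$. There are finitely many strategies, and $w_j$ is the least value of $\E\,C_j(G_j,X)$ over strategies $G_j$ chosen as functions of $Z_j$.

Choose optimal $G_j$, and replace $Z_j$ by $(G_i)_{i\preceq j}$. This tuple is a function of $Z_j$ which determines $G_j$, so the risks do not change. Consequently $Q_n$ is the set of vectors $(\E\,C_j(G_j,X))_j$, as the joint law of $(X,G_1,\ldots,G_k)$ ranges over the solutions of
$$
\E\Bigl[\bigl(C_j(g,X)-C_j(G_j,X)\bigr)\,\mathbf 1\{(G_i)_{i\preceq j}=z\}\Bigr]\ge0\qquad\text{for all }j,g,z.
$$
These are finitely many rational linear conditions, of the kind called obedience constraints in game theory \cite{BM}. Hence $Q_n$ is a computable rational polytope, and so is $Q^\circ$. For a polytope $K$, the set $K^\vee$ is an intersection of $k$ projections of polyhedra, and is again a computable polytope. Finally, Lemma \ref{l:Q} puts every steady profile, and hence all of $Q$, within $3\omega(\sqrt{L/n})$ of $Q_n\subset Q$. Taking maxima preserves this distance. \done

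\subsection{Increasing unpredictability}\label{s:selection}

\begin{theorem}
Let $T$ be a local operation. Suppose that, for one admissible class, $I(Ta)\ge I(a)$ for all $a$. Then $I(Ta)=I(a)$ for all $a$ and all admissible classes.
\end{theorem}

Proof: For a random binary word $Y$ of fixed length, the least expected number of mistakes is
$$
M(Y)=\sum_u\min\bigl\{\P[Y\text{ begins with }u0],\ \P[Y\text{ begins with }u1]\bigr\}.
$$
By Theorem \ref{t:main} the hypothesis holds on $R$. Thus $M(TX)/r\ge M(X)/L$ for every random closed word $X$.

If $X$ is uniform on two words, then $M(X)=1/2$, and $M(TX)$ is $1/2$ or $0$ according as their images differ or agree. So $T$ is injective on closed words and $r\le L$. Counting closed words now gives $r=L$.

Next take three distinct closed words $x,y,z$ of equal length, of which $z$ is the first to branch off from the other two. Give them probabilities $1/4,1/4,1/2$. Then $M(X)=3/4$. If $Tx$ or $Ty$ were the first of the images to branch off, we would have $M(TX)=1/2$. Hence $T$ preserves the order of branching in every triple. It therefore preserves the branching tree of every set of closed words of equal length. Since $M$ depends only on that tree and the weights of its leaves, $M(TX)=M(X)$ always. By injectivity, $T$ and the identity precede each other in the relation $\preceq$. Both inequalities between their risks are valid internal bounds, and so they are universal. \done

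This explains why the theorem of \cite{MPR} has to offer several alternatives. We now locate that theorem in the classification. Let $0<\beta\le1/2$ and $\delta=1/2-\beta$. We claim that the internal bound
\begin{equation}\label{e:MPR}
3(1+\beta)I_{e_\delta}(a)\le(1+\beta)I(P^0a)+\beta I(P^1a)+I(P^2a)+\tfrac12I(S^1a)+\tfrac12I(S^2a)
\end{equation}
is universal. By Theorem \ref{t:LP} it suffices to consider one random letter $(x,y,z)$. Put $3J=e_\delta(x)+e_\delta(y\mid x)+e_\delta(z\mid x,y)$. Following the idea of \cite{MPR}, add the likelier value of $x\oplus z$ to $x$, and that of $y\oplus z$ to $y$, to obtain two guesses for $z$. They disagree with probability at least $e(y\mid x)$. When they disagree their average error is $1/2=\delta+\beta$. Conditioning on $(x,y)$ gives
$$
\tfrac12e(x\oplus z)+\tfrac12e(y\oplus z)\ge e_\delta(z\mid x,y)+\beta e_\delta(y\mid x).
$$
We also have $e_\delta(z\mid x,y)\ge3J-e(x)-e(y)$ and $e_\delta(y\mid x)\ge3J-e(x)-e(z)$. Substitution proves \eqref{e:MPR}.

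Suppose that the five values on the right of \eqref{e:MPR} are less than $I(a)+\gamma$, where $0<\gamma\le I(a)/32$. With $\beta=16\gamma/I(a)$ we obtain $I(a)-I_{e_\delta}(a)>\beta I(a)/6$. Take a statistic $\phi$ which nearly attains $I_{e_\delta}(a)$. For each $N$, an optimal rule based on $\phi$ declines to guess on the digits selected by one of finitely many $f\in\F$. By Axiom 4 we may instead use, on these digits, a nearly optimal predictor of $f_*a$. Writing $d(f)$ for the upper density of the selected digits, and omitting those $f$ with $d(f)=0$, we find
$$
I(a)\le\limsup_NI_{e_\delta}(a;\phi,N)+\max_f\,d(f)\,(I(f_*a)-\delta)^+.
$$
Thus some $f$ has $d(f)(I(f_*a)-\delta)>\beta I(a)/6$. As $I(f_*a)\le1/2$, this means
$$
d(f)>\frac{I(a)}6,\qquad I(f_*a)>\frac12-\frac{16\gamma}{I(a)}.
$$
This is the main theorem of \cite{MPR}, in which both constants are 4.

\subsection{Subsequences and entropy}

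For each nonempty $S\subset\{1,\ldots,L\}$, let $P_S$ keep the digits of each letter which lie in $S$. Take all these observers, with a common loss $\ell=e$ or $\ell=h$. Put $m=\ell(1/2)$ and $V(S)=|S|\,I_\ell(P_Sa;\F)$.

\begin{theorem}\label{t:sub}
A vector $V$ corresponds to a point of $\Sigma^s_u$ if and only if there are numbers $c_i^S\in[0,m]$ such that
\begin{equation}\label{e:share}
V(S)=\sum_{i\in S}c_i^S,\qquad c_i^S\le c_i^{S'}\quad\text{for }i\in S'\subset S.
\end{equation}
If one-way functions exist, the same condition describes $\Sigma^s(\Poly)$.
\end{theorem}

Proof: Here $\preceq$ is inclusion. In a one letter model, let $c_i^S$ be the risk of digit $i$ given $Z_S$ and the earlier digits in $S$. Then \eqref{e:share}, which is a closed condition on $V$, follows from Lemma \ref{l:risk}(i).

Conversely, round the numbers $c_i^S/m$ down to multiples of $2^{-b}$. Take independent fair digits $U_{i,q}$ and an independent $\theta$ uniform on $\{1,\ldots,2^b\}$. Let digit $i$ of $X$ be $U_{i,\theta}$. Let $Z_S$ consist of $\theta$ and those $U_{i,q}$ with $i\in S$ and $q>2^bc_i^S/m$. These families increase with $S$. Observer $S$ finds digit $i$ to be a fresh fair digit with probability $c_i^S/m$, and otherwise knows it. Independent copies of this letter form simple models, so Lemma \ref{l:exist}(b) and (c) apply. Let $b\to\infty$. \done

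Apart from the restriction to $[0,m]$, condition \eqref{e:share} is Sprumont's notion of a population monotonic allocation of costs \cite{Sp}. It implies, for instance,
$$
V(123)+V(234)\le V(12)+V(23)+V(34),
$$
but it implies neither monotonicity nor submodularity of $V$.

Compare this with automata and Turing machines, for $\ell=h$. In a plain model, $nV(S)$ is the joint entropy of the columns of $X$ indexed by $S$, and any finite random variables can be written as columns. So the homogeneous linear relationships of steady sequences for $\FS$ and $\Comp$ are exactly the linear information inequalities. Chen \cite{Ch} has recently shown that these are undecidable. By Theorem \ref{t:sub}, the ones which are universal are decided by a linear program.

We do not know whether one-way functions alone give $\Sigma^s(\Poly)=Q$ for every family of observers.

\section{Appendix 1: Proof of Lemma \ref{l:risk}}

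(i) Let $p_V=\P[Y=1\mid V]$, so that $p_{V'}=\E[p_V\mid V']$. The first statement is Jensen's inequality. Under the further hypothesis $\E|p_{V'}-p|\le\eta$, so $\E|p_V-p_{V'}|\le2\eta$. By concavity of $\omega$ the risks differ by at most $\omega(2\eta)\le2\omega(\eta)$.

(ii) Let $\mu,\mu'$ be the two laws, and $p,p'$ the conditional probabilities, chosen arbitrarily where undefined. We have
$$
\mu(v)(p(v)-p'(v))=(1-p'(v))(\mu-\mu')(1,v)-p'(v)(\mu-\mu')(0,v).
$$
Thus $\sum_v\mu(v)|p(v)-p'(v)|\le2\eta$. Replacing $p$ by $p'$ in $\sum_v\mu(v)\ell(p(v))$ changes it by at most $2\omega(\eta)$. Replacing the weights then changes it by at most $\eta$.

(iii) By the chain rule, the mutual informations of $Y_t$ and $B$ given $(Y_{<t},Z)$ sum to at most $b$. By Pinsker's and Jensen's inequalities, learning $B$ changes the conditional probability of $Y_t=1$ by at most $\sqrt{b/m}$ on average. Now apply $\omega$.

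(iv) Let $B=(X_0,X_1,X_{n-1},X_n)$. Given $B$, the images of the two words have known first and last $r_j$ digits, and they agree elsewhere. Their risks given $(Z,B)$ are therefore equal. By (i) and (iii), forgetting $B$ raises each risk by an amount between $0$ and $\omega(\sqrt{4L/n})$. \done

\section{Appendix 2: Proof of Lemma \ref{l:R}}

\subsection{Finite state machines}

Let $\phi$ be computed by an automaton with at most $2^b$ states. Take $X$ and $u_j$ as in the proof of Lemma \ref{l:Q}, but with no side information, and let $w'_j=\bar\ell_j(T_jX)$. Then $w'_j=I_j(\psi_j,N)$, where the finite state statistic $\psi_j$ returns the part already read of the current block of $nr_j$ digits.

Let $B$ be the state of the automaton after reading $u_j$. Together $B$ and $\psi_j$ determine $\phi$. By Lemma \ref{l:risk}(i) and (iii), $w'_j\le I_j(\phi,N)+\omega(\sqrt{b/n})$. Take $n$ large and close $X$.

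\subsection{Turing machines}

A Turing machine may remember the whole past, so we use a single block. Let $1/\eta$ be a large integer, and call the numbers $N_m=\lceil(1+\eta)^m\rceil$ \emph{horizons}. Between large consecutive horizons, $I_j(\phi,N)$ varies by $O(\omega(\eta))$, uniformly in $\phi$, by Lemma \ref{l:risk}(ii). It is enough to prove \eqref{e:sandwich} at horizons, with an error $O(\omega(\eta))$.

The \emph{$\phi$-table} of a word $y$ of length $N$ lists, for each $j$, the empirical law of the pairs
$$
\bigl((T_jy)_t,\ \phi((T_jy)_{<t})\bigr),\qquad0\le t<Nr_j.
$$
Its entries are rounded to a fixed rational grid, so fine that laws with the same rounding are within $\eta$ in total variation. The possible tables form a finite set independent of $N$.

We define statistics $\phi_0=\phi,\phi_1,\ldots$ inductively. A \emph{$d$-cell} at horizon $N$ is the set of all words of length $N$ with prescribed tables for $\phi_0,\ldots,\phi_d$. This list of tables is its \emph{label}. On input $u$, the statistic $\phi_{d+1}$ returns $\phi_d(u)$ and a list of estimates. There is an estimate for each $j$, each horizon with $\eta N_mr_j\le|u|<N_mr_j$, and each $d$-cell $B$ at that horizon. It is a multiple of $\eta$ in $[0,1]$ which is within $\eta$ of
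$$
\P[\,T_jY\text{ begins with }u1\mid T_jY\text{ begins with }u\,],\qquad Y\text{ uniform on }B.
$$
For given $u$ and $j$ the relevant $m$ form an interval of fewer than $D$ integers, where $D$ depends only on $\eta$. We file the estimate under $j$, the residue of $m$ modulo $D$, and the label of $B$. Undefined entries are set to zero.

Thus $\phi_{d+1}$ has finitely many values, and it is computable if $\phi_d$ is. Each estimate is obtained from a ratio of two counts of words of length $O(|u|)$. If $\phi_d$ takes polynomial time, so does membership in a $d$-cell. Hence, if $\Poly=\NP$, approximate counting makes $\phi_{d+1}$ a polynomial time statistic. Put $M=2L/\eta^2$ and $\psi=\phi_M$.

Fix a large horizon $N=N_m$, and let $B_0\supset B_1\supset\cdots\supset B_M$ be the cells which contain the prefix $x_0\ldots x_N$ of $a$. As $|B_0|\le2^{2LN}$ and $|B_M|\ge1$, there is $d<M$ with
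$$
|B_{d+1}|\ge2^{-\eta^2N}|B_d|.
$$
Let $X$ be uniform on $B_{d+1}$ and $Y$ uniform on $B_d$. The relative entropy of the law of $T_jX$ with respect to that of $T_jY$ is at most $\eta^2N$. Choose $t<Nr_j$ uniformly and let $V=(T_jX)_{<t}$. By the chain rule and Pinsker's inequality, the probabilities which the two laws give to a 1 after $V$ differ by at most $\eta$ on average.

Outside an event of probability at most $2\eta$ we have $t\ge\eta Nr_j$. Then the entry of $\phi_{d+1}(V)$ filed under $j$, $m$ and the label of $B_d$ is within $\eta$ of the probability for $T_jY$. So this entry is on average within $4\eta$ of the probability for $T_jX$. By Lemma \ref{l:risk}(i),
$$
\bigl|\bar\ell_j(T_jX)-\ell_j\bigl((T_jX)_t\mid\phi_{d+1}(V)\bigr)\bigr|\le8\omega(\eta).
$$
Every word of $B_{d+1}$ has the same $\phi_{d+1}$-table as $x_0\ldots x_N$. By Lemma \ref{l:risk}(ii), the second term is within $3\omega(\eta)$ of $I_j(\phi_{d+1},N)$. Finally,
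$$
I_j(\psi,N)\le I_j(\phi_{d+1},N)\le I_j(\phi,N).
$$
The same $X$ serves for all $j$, and closing it gives the required plain model. \done

\section{Appendix 3: Proof of Lemma \ref{l:exist}}

We build a random sequence from samples of the models. The side information is packed into short keys, and each key is written so that only the intended observers can read it.

Gluing independent copies, we may assume that the models have a common length $n$, as large as we please. Model $\mu$ has risk vector $w^\mu$ and probabilities $p_\mu$. We write it as a function $(X,Z_1,\ldots,Z_k)=G_\mu(U)$ of a uniform string $U$ of fixed length. For a simple model, $U=(U_1,\ldots,U_m)$.

The sequence $a$ is glued together in stages $s=1,2,\ldots$. Stage $s$ consists of a header followed by $s$ samples. It uses the model $\mu\equiv q\pmod k$, where $q!\le s<(q+1)!$. Number all the samples consecutively. Sample $t$ lies in stage $s(t)\sim\sqrt{2t}$, uses model $\mu(t)$, and is the word $X^t$ given by
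$$
(X^t,Z^t_1,\ldots,Z^t_k)=G_{\mu(t)}(U^t).
$$
The strings $U^t$ are specified below. In case (a) they are independent and uniform, and there are no headers.

\subsection{Headers}

In stage $s$, observer $i$ will have a key $K_i^s$, padded to a prescribed length $O(\sqrt s)$. We use the additive secret sharing of \cite{ISN}. Adjoin an index $0$ with a constant map $T_0$, so that $i\not\preceq0$ for every observer $i$. For each observer $i$ and each $j\in\{0,\ldots,k\}$ with $i\not\preceq j$, fix two closed words of equal length which have the same image under $T_j$ and different images under $T_i$. Choose shares uniformly subject to
$$
K_i^s=\bigoplus_{j:\ i\not\preceq j}K^s_{ij}.
$$
The header spells out the digits of each share $K^s_{ij}$, using the two words fixed for $(i,j)$. Headers occupy a set of density zero.

Observer $i$ can read all the shares of $K^s_i$. If $i\not\preceq j$, the image of the header under $T_j$ does not depend on $K^s_{ij}$, and the remaining shares of $K^s_i$ are uniform and independent of the keys and samples. So this image can be generated from the keys $K_i^s$ with $i\preceq j$ and fresh random digits.

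\subsection{Keys}

Let the \emph{history} $H^t_j$ consist of the samples before $X^t$, the keys $K^s_i$ with $i\preceq j$ and $s\le s(t)$, and the images under $T_j$ of the headers up to stage $s(t)$. It determines the part of $T_ja$ which precedes $T_jX^t$. Call a quantity \emph{negligible} if it is $O(t^{-c})$ for every $c$. We arrange three properties. Time is polynomial in $t$, and in case (b) the oracle is available.
\begin{itemize}
\item[(K1)] $Z^t_j$ is computable in polynomial time from $t$ and $K_j^{s(t)}$.
\item[(K2)] For every word $x$ and every polynomial time $g$ with values in $[-1,1]$,
$$
\E\Bigl[g(t',H^t_j)\bigl(\mathbf 1\{X^t=x\}-p_{\mu(t)}(x\mid Z^t_j)\bigr)\Bigr]
$$
is negligible, uniformly in $t'<t$.
\item[(K3)] The law of $(U^{t'},U^t)$ is at negligible distance from the uniform law, uniformly in $t'<t$.
\end{itemize}

\medskip
{\bf Case (b).} Take the $U^t$ independent and uniform, and take independent uniform keys of length $\lceil\sqrt s\rceil$. The oracle $O$ answers the query $(i,t,K_i^{s(t)})$ with $Z^t_i$, and every other query with a blank. Expectations include the choice of $O$. Properties (K1) and (K3) are immediate.

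For (K2), let $O'$ be obtained by blanking the entries of stage $s(t)$ which have $i\not\preceq j$. The keys of those entries are independent of $(H^t_j,O')$. A polynomial time computation with $O'$ therefore queries one of them with negligible probability, and otherwise it runs as it would with $O$. The pair $(H^t_j,O')$ depends on $U^t$ only through the $Z^t_i$ with $i\preceq j$, which are functions of $Z^t_j$. So with $O'$ in place of $O$ the expectation is zero.

\medskip
In the next two cases stage $s$ uses fresh keys with security parameter of order $s^\alpha$. The constant $\alpha>0$ is so small that the keys have length $O(\sqrt s)$. Property (K1) will be clear. Property (K3) follows from pseudorandomness, since the strings $U^t$ have bounded length.

\medskip
{\bf Case (c).} Put $U^t_q=F_{\kappa_q}(t)$, with an independent key $\kappa_q$ for each component, and let $K^s_j=(\kappa_q)_{q\in E_j}$. The history $H^t_j$ is generated without the keys $\kappa_q$, $q\notin E_j$, of the current stage, using only values of their functions. Replacing these functions by random ones changes the expectation in (K2) negligibly, and makes it zero.

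\medskip
{\bf Case (d).} We use the punctured programs of \cite{SW}; compare the compression of correlated randomness in \cite{HIJKR}. Put $U^t=F_\kappa(t)$. Let $K^s_i$ be an obfuscation of the circuit which maps $t$ to the component $Z_i$ of $G_\mu(F_\kappa(t))$, padded to the size of the circuits introduced next.

Fix $t$ and $j$. For each $i\preceq j$, replace the circuit of stage $s(t)$ by an equivalent one which holds only the key punctured at $t$ and the single value $Z_i^t$. By the property of the obfuscator, the expectation in (K2) changes negligibly. Now replace $U^t$ by an independent uniform string. By the property of the punctured key, the change is again negligible. After these changes $H^t_j$ is generated from $Z^t_j$ and data independent of $U^t$, so the expectation is zero.

\subsection{The profile}

Let $D_t$ be bounded random variables such that $\E D_{t'}D_t$ is negligible, uniformly in $t'<t$. Then $\E(\sum_{t\le T}D_t)^2=O(T)$. Chebyshev's inequality and the Borel--Cantelli lemma, applied along the squares, show that $T^{-1}\sum_{t\le T}D_t\to0$ almost surely.

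Fix $j$ and a statistic $\phi$; in case (b), fix the clocked oracle machine which computes it. Let $\Pi^t$ be its plan \eqref{e:plan} at the prefix of $T_ja$ which precedes $T_jX^t$. Apply the preceding remark, for all $\mu,z,\pi,x$, to
$$
D_t=\mathbf 1\{\mu(t)=\mu,\ Z_j^t=z,\ \Pi^t=\pi\}\bigl(\mathbf 1\{X^t=x\}-p_\mu(x\mid z)\bigr)
$$
and to $\mathbf 1\{\mu(t)=\mu\}(\mathbf 1\{Z^t_j=z\}-p_\mu(z))$. The first family qualifies by (K1) and (K2), since its first factor and every earlier $D_{t'}$ can be computed from $H^t_j$. The second qualifies by (K3). In case (a) both are martingale differences, whatever $\phi$ may be. There are countably many conditions, so we may fix an outcome, including the oracle, for which all these averages tend to zero.

Consider the samples contained in the first $N$ letters, and let $\theta_\mu(N)$ be the fraction of them which use model $\mu$. We have shown that the empirical law of $(\mu(t),Z^t_j,\Pi^t,X^t)$ is within $o(1)$ of a law with two properties. The first two coordinates have probabilities $\theta_\mu(N)p_\mu(z)$, and given the first three, the last has the law $p_\mu(\,\cdot\mid z)$.

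Let $\phi^*_j$ return $\mu(t)$, $Z^t_j$ and the part of $T_jX^t$ already read; inside headers it returns a special symbol. Inside a sample, $\phi$ is determined by $\phi_j^*$ and the plan. Under the law just described, the plan gives no information about the next digit beyond $\phi^*_j$. Lemma \ref{l:risk}(i) and (ii) now yield
\begin{equation}\label{e:profile}
I_j\bigl((\phi,\phi^*_j),N\bigr)=\sum_\mu\theta_\mu(N)\,w^\mu_j+o(1).
\end{equation}
The probability vector $\theta(N)$ has every vertex of the simplex as a limit point. So the right side has upper limit $v_j$, and it converges if the models coincide.

In cases (b)--(d), $\phi_j^*$ is a statistic of the class, because observer $j$ can read its key and use (K1). Every $\phi$ is refined by $(\phi,\phi_j^*)$. Hence \eqref{e:profile} shows that $a$ has profile $v$, and that $a$ is steady if the models coincide.

In case (a), if the models coincide we may omit $\mu(t)$ from $\phi^*_j$. It is then a finite state statistic, and the same conclusion follows. If they do not, \eqref{e:profile} still shows that the profile is at least $v$. The finite state statistic obtained by omitting $\mu(t)$ loses at most $\omega(\sqrt{(\log_2k)/n})$, by Lemma \ref{l:risk}(iii). Since $n$ may be taken arbitrarily large, $v\in\Sigma(\F)$. \done

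\end{document}
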